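# Lower Bounds on Exact Formulas for Average-Case Robustness via Smooth Superpositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-case robustness is the probability that a prediction survives Gaussian input noise. Han, Srinivas and Lakkaraju express it, for a $C$-class linear classifier, as a $(C-1)$-variate normal CDF, and remark that this function is unavoidable. We prove a strong form of their remark. Consider finite formulas built from arithmetic, nonsingular implicit equations, and *arbitrary smooth functions of at most $k$ variables*. If no two boundary normals of the predicted class are orthogonal, such a formula can be exact on an open set of inputs if and only if $k$ is at least the rank of the normals. Generically, this rank is $\min(C-1,d)$ in input dimension $d$. For a normal CDF with any nonsingular covariance, the least possible $k$ is the size of the largest irreducible block of the covariance. In particular, a trivariate normal CDF with nonsingular, irreducible covariance is nowhere a superposition of smooth functions of two variables. We also construct a degenerate classifier that needs fewer variables than its block structure suggests. The results concern exact formulas and do not limit numerical approximation.

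## 1 Introduction

A useful way to measure the vulnerability of a data point is to ask how often random noise changes its prediction. Han et al. [2024] call the probability of no change *average-case robustness*. Their estimators linearize the model and then apply an exact formula for linear classifiers (their Lemma 1). That formula is a multivariate normal CDF (*mvn-cdf*) of the $C-1$ normalized margins.

The mvn-cdf is inconvenient, so one would like to break it into simpler parts. Han et al. note that it factors when the decision boundaries are orthogonal. For other boundaries they propose a softmax-like approximation, *mv-sigmoid*, and state without proof that the exact formula cannot be simplified.

Excluding a list of familiar special functions would not settle this matter. For example, a ten-class model might admit an exact formula that combines margins two at a time, over many layers, using functions designed for that model. With merely continuous functions, such a formula does exist on every bounded box, by the theorem of Kolmogorov [1957]. We show that with smooth functions it generally does not.

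Call the *arity* of a function the least $k$ for which it has, somewhere, an exact formula made of algebraic operations and smooth functions of $k$ variables. Our contributions are as follows.

1. We prove that the arity of average-case robustness equals the rank of the boundary normals whenever no two normals are orthogonal. For a piecewise linear classifier, one convex corner without orthogonal facets forces the maximum arity $d$.

2. We determine the arity for every linear classifier whose decision region is a simple polyhedron. This covers every nonsingular normal CDF.

3. We show that the classical reduction of the $n$-variate normal CDF from $n(n+1)/2$ arguments to $n$ is optimal. We also give a non-simple decision region with a reduction that no orthogonal factorization explains.

The normal CDF is holonomic: its derivatives span a finite-dimensional space over the rational functions. We know of no earlier proof that a holonomic function cannot be built from arbitrary smooth functions of fewer variables.

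## 2 Related Work

**Average-case robustness.** Cohen et al. [2019] estimate class probabilities under Gaussian noise by sampling, and Weng et al. [2019] bound them one competing class at a time. Han et al. [2024] give the multi-class formula whose optimality we study.

**Reductions of normal probabilities.** Owen [1956] reduces the bivariate normal CDF to a function of two arguments, and Steck [1958] reduces the trivariate CDF to functions of at most three. Plackett [1954] and Miwa et al. [2003] give recursions in general dimension. Koyama and Takemura [2012] show that the associated linear differential system has rank $2^n$. That rank does not bound arity, since a product of $n$ univariate normal CDFs also has rank $2^n$.

**Superpositions.** Hilbert's thirteenth problem began the study of functions built from functions of fewer variables; see Vitushkin [2004]. The classical negative results count degrees of freedom, or use a function that satisfies no algebraic differential equation [Ostrowski, 1920]. Stepanova [2019] constructs differentially algebraic functions of two variables that cannot be built from addition and univariate analytic functions. We treat a prescribed holonomic function, in any number of variables. Our method says nothing about Hilbert's question for algebraic functions.

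**Differential algebra.** Liouville proved that the univariate normal CDF is not elementary [Rosenlicht, 1972]. Closest in method are the transcendence theorems of Ax [1971] and Blázquez-Sanz et al. [2021], which concern solutions of specified differential equations. Our building blocks need not satisfy any equation.

We borrow four tools:

- the extension of commuting derivations [Kolchin, 1985, Chapter 0];
- the identification of symmetries modulo total derivatives [Olver, 1993, Chapter 5];
- the use of iterated commutators to enter several kernels at once [Bridson and Miller, 2009];
- derivations that remove one layer of an iterated integral [Deneufchâtel et al., 2011].

## 3 Exact Formulas for Average-Case Robustness

We first define formulas and arity. We then give a geometric lower bound and use it to compute the arity.

### 3.1 Notation and Preliminaries

Let $\phi$ and $\Phi$ be the standard normal density and CDF, and let $Z\sim\mathcal N(0,I_d)$. Fix a class $t$ and a noise scale $\sigma>0$.

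**Definition 1.** If a classifier predicts $t$ on the region $K\subseteq\mathbb R^d$, its **average-case robustness** is
$$p(x)=P(x+\sigma Z\in K).$$

For a linear classifier $f$, put $g_i=f_t-f_i$ and $u_i=\nabla g_i$ for $i\ne t$. We assume that each $u_i$ is nonzero and that $K=\{x: g_i(x)\ge0\ \forall i\}$ has nonempty interior. Let $U$ have rows $u_i/\|u_i\|$, and let $\Phi_\Sigma$ be the CDF of $\mathcal N(0,\Sigma)$. The formula of Han et al. is
$$p(x)=\Phi_{UU^\top}\Big(\big(g_i(x)/(\sigma\|u_i\|)\big)_{i\ne t}\Big).$$

Throughout, smooth means $C^\infty$.

**Definition 2.** A **$k$-ary formula** for a function $p$ near $x^0$ consists of smooth functions $y_1=p,y_2,\dots,y_N$ near $x^0$ that satisfy $N$ equations $Q_j(x,y)=0$. The Jacobian $\partial Q/\partial y$ must be invertible at $(x^0,y(x^0))$. Each $Q_j$ is one of the following:

- a polynomial in any number of the variables $x,y$;
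- a **gate** $y_i-\psi(v_1,\dots,v_r)$, where $r\le k$, the inputs $v_l$ are among the variables $x,y$, and $\psi$ is smooth near $v(x^0)$.

The **arity** of $p$ is the least $k$ for which $p$ has a $k$-ary formula near at least one point.

Ordinary expressions and feed-forward networks correspond to triangular systems. The definition also allows division, roots, inverse functions and equilibrium layers. There is no bound on $N$, and the gates may depend arbitrarily on the classifier and on $\sigma$. Invertible affine changes of $x$ preserve arity.

Feed-forward formulas with ReLU, maxima or splines are covered as well. On some smaller open set, each of these operations uses a single smooth branch.

### 3.2 A Lower Bound from One Chain of Faces

Let $K$ be a convex polyhedron with nonempty interior. Faces are always nonempty, and $K$ counts as a face. If $G$ is a facet of a face $F$, let $h_{FG}$ be the affine function on $\mathbb R^d$ that vanishes on $G$ and whose gradient is the inward unit normal to $G$ within $F$.

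A *chain of length $m$* is a sequence $K=F_0\supset\dots\supset F_m$ in which each face is a facet of the previous one. The functions $h_j=h_{F_{j-1}F_j}$ have orthonormal gradients, and
$$F_j=K\cap\{h_1=\dots=h_j=0\}.\tag{1}$$

**Definition 3.** The chain is **oblique** if none of the hyperplanes $\{h_2=0\},\dots,\{h_m=0\}$ contains a facet of $K$.

**Lemma 1.** *If $K$ has an oblique chain of length $m$, then $p$ has arity at least $m$.*

*Proof Idea.* We use *symmetries*: derivations of a large differential field that kill the coordinates and commute with differentiation. Each gate determines a Lie ideal of symmetries that it cannot detect. A symmetry that no gate detects must kill the output.

For each $j$, we construct a symmetry $\xi_j$ with $\xi_j\Phi(h_j)=1$. A gate can detect $\xi_j$ only if the gradients of its inputs span $\nabla h_j$. A gate with fewer than $m$ inputs therefore misses some $\xi_j$, and so misses their iterated commutator $W$. A calculation on the faces of $K$ shows that $W$ acts nontrivially, which gives a contradiction.

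Complete proofs of all statements are in Appendix A.

### 3.3 The Arity of Average-Case Robustness

Han et al. report that boundaries of trained models are far from orthogonal. Without orthogonal pairs, every chain is oblique.

**Proposition 1.** *For a linear classifier in which no two of the normals $u_i$ are orthogonal, the arity of $p$ is $\operatorname{rank}U$.*

For almost all weights the hypothesis holds and the rank is $\min(C-1,d)$. Thus, for a generic ten-class linear model with $d\ge9$, every exact smooth formula contains a gate with at least nine inputs. The formula of Han et al. attains this bound with a single gate.

We next allow orthogonal pairs. A polyhedron is *simple* if each face of codimension $j$ lies in exactly $j$ facets. Join two facets by an edge when their normals are not orthogonal, and call a set of facets *connected* if it induces a connected graph.

**Proposition 2.** *If the decision region of a linear classifier is simple, the arity of $p$ is the largest size of a connected set of facets with a common point.*

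*In particular, for every positive definite $\Sigma$, the arity of $z\mapsto\Phi_\Sigma(z)$ is the size of the largest connected component of the graph $\{ij:\Sigma_{ij}\neq0\}$.*

For a nonsingular normal CDF, factoring over independent blocks is therefore the only way to lower the arity. Even a tridiagonal covariance has full arity if its adjacent correlations are nonzero.

Lemma 1 uses only one corner of the region. The argument therefore extends to non-convex regions, such as those of ReLU networks.

**Proposition 3.** *Suppose that, up to null sets, the decision region is a finite union of polyhedra. Suppose also that it, or its complement, coincides near a point $a$ with a full-dimensional pointed convex polyhedral cone with apex $a$. If no two facet normals of this cone are orthogonal, then $p$ has arity $d$.*

This applies even to two classes, and the corner may be far from the inputs where the formula is to be used.

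## 4 Case Studies

**Can mv-sigmoid be made exact?** The approximation $(1+\sum_i e^{-z_i})^{-1}$ has arity one. It still has arity at most one after we replace the exponential by learned smooth functions, add correlation-dependent weights, or stack finitely many such layers. By Proposition 1, none of these changes makes it exact on an open set, even for three classes whose two normals are neither parallel nor orthogonal. Corrections for pairs or triples of classes fail in the same way for generic models of rank at least four.

**Can the correlations be tabulated more cheaply?** In the estimators of Han et al., the correlations vary with the data point. The relevant function then has $n(n+1)/2$ arguments, where $n=C-1$.

**Proposition 4.** *As a function of both $z\in\mathbb R^n$ and a positive definite correlation matrix $\Sigma$, the CDF $\Phi_\Sigma(z)$ has an $n$-ary formula near almost every point. It has an $(n-1)$-ary formula near no point.*

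The upper bound is a version of the classical dissection into orthoschemes. The lower bound shows that Owen's two arguments and Steck's three cannot be reduced by any smooth formula.

**A reduction without a factorization.** Propositions 1 and 2 suggest that the arity equals the rank whenever the facets of a cone are connected. This is false. Take eight classes in $\mathbb R^4$, with $g_i(x)=u_i^\top x$ and normals
$$e_1,\quad e_2,\quad e_3,\quad e_1-e_4,\quad e_2-e_4,\quad e_3-e_4,\quad \mathbf 1=(1,1,1,1).$$

**Proposition 5.** *This decision region has seven facets. They form a connected set, meet at the origin, and have normals of rank four. Nevertheless, $p$ has arity three.*

The reason is that the cone is self-dual and the dimension is even. Such cones were studied by Barker and Foran [1976], and the reduction uses angle-sum identities of the kind in McMullen [1975].

## 5 Conclusion

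For linear classifiers without orthogonal boundaries, exact average-case robustness requires a smooth function of as many variables as the rank of the normals. In this sense, the formula of Han et al. is optimal when those normals are also independent.

Arity is not a measure of running time. A positively equicorrelated normal CDF has full arity, yet it is a one-dimensional integral that is easy to approximate. We leave open quantitative approximation bounds, the case of $C^1$ gates, and the arity of non-simple regions with orthogonal facets.

## A Appendix

### A.1 Algebraic Preliminaries

Rescale $x$ so that $\sigma=1$. Fix $x^0$, and replace each smooth function by its Taylor series at $x^0$. This preserves polynomial identities and derivatives.

The fraction field of $\mathbb R[[x-x^0]]$ carries commuting derivations $\partial_1,\dots,\partial_d$. Embed it in an *existentially closed* differential field $\mathbb F$. This means that any finite system of polynomial differential equations over $\mathbb F$ that is solvable in a differential field extension is solvable in $\mathbb F$. Such a field is obtained by repeatedly adjoining solutions and taking unions of chains. A *constant* is an element of $\mathbb F_0=\bigcap_i\ker\partial_i$.

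Let $\mathcal T=\sum_i\mathbb F\partial_i$, which is closed under commutators. A *coordinate system* is a tuple $w\in\mathbb F^d$ whose gradients are linearly independent over $\mathbb F$. It determines a basis $D_1,\dots,D_d$ of $\mathcal T$ with $D_iw_i=1$ and $D_iw_j=0$ for $j\ne i$. The $D_i$ commute, since their commutators lie in $\mathcal T$ and kill $w$.

Let $\mathcal D$ be the ring of operators generated by $\mathbb F$ and $\mathcal T$. In any coordinate system, the monomials in the $D_i$ form an $\mathbb F$-basis of $\mathcal D$; independence follows by testing on monomials in $w$. Thus $\mathcal D$ is the usual ring of differential operators in the $D_i$. In particular, it is left Noetherian.

The next two lemmas are classical. We include proofs in the form that we need.

**Lemma A.1 (Extension).** *Fix a coordinate system, and let $B\subseteq\mathbb F$ be a subfield stable under the $D_i$. Every derivation $B\to\mathbb F$ that commutes with the $D_i$ extends to a derivation $\mathbb F\to\mathbb F$ that commutes with them.*

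*Proof.* We first show that $\mathbb F$ is an injective $\mathcal D$-module. By Baer's criterion, it suffices to solve the equations $L\eta=\lambda(L)$, $L\in I$, for each left ideal $I$ and each $\mathcal D$-linear map $\lambda:I\to\mathbb F$. Since $I$ is finitely generated, this is a finite system.

The module
$$M=(\mathbb F\oplus\mathcal D)/\{(\lambda(L),-L):L\in I\}$$
contains $\mathbb F$ and a solution, namely the class of $(0,1)$. Choose an $\mathbb F$-basis $\{1\}\cup\{\eta_\alpha\}$ of $M$, and identify $M$ with the polynomials of degree at most one in $\mathbb F[\eta_\alpha]$. The actions of the $\partial_i$ extend to commuting derivations of this ring and of its fraction field. Existential closedness now gives a solution in $\mathbb F$.

The Kähler differentials $\Omega_{\mathbb F/\mathbb Q}$ form a $\mathcal D$-module under
$$D_i(a\,\mathrm db)=(D_ia)\,\mathrm db+a\,\mathrm d(D_ib).$$
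In characteristic zero, $\mathbb F\otimes_B\Omega_{B/\mathbb Q}$ embeds as a submodule. Derivations $B\to\mathbb F$ that commute with the $D_i$ are exactly the $\mathcal D$-linear maps from this submodule to $\mathbb F$. By injectivity, each such map extends to $\Omega_{\mathbb F/\mathbb Q}$. ∎

**Lemma A.2 (Independence).** *Let $D$ be a derivation of $\mathbb F$ that kills a subfield $B$, and let $Ds=1$.*

*(a) Nonzero elements $E_j$ whose logarithmic derivatives $DE_j/E_j$ are distinct polynomials in $B[s]$ are linearly independent over $B(s)$.*

*(b) If $E\neq0$, $DE=-sE$ and $DP=E$, then $E$ and $P$ are algebraically independent over $B(s)$.*

*Proof.* Note that $s$ is transcendental over $B$, because $Ds\ne0$.

(a) Take a shortest relation $\sum r_jE_j=0$. It has at least two terms. Differentiating it and using minimality shows that the elements $Dr_j/r_j+DE_j/E_j$ are all equal. Each $Dr_j/r_j$ vanishes at $s=\infty$, so the polynomials $DE_j/E_j$ coincide. This is a contradiction.

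(b) Applying (a) to the powers of $E$ shows that $E$ is transcendental. Suppose that $P$ has minimal equation $P^N+bP^{N-1}+\dots=0$ over $B(s,E)$. Differentiating gives an equation of lower degree, so $NE+Db=0$.

Expand $-b/N$ as a Laurent series in $E$. Its coefficient $r\in B(s)$ of $E$ satisfies $r'-sr=1$. A finite pole of $r$ would give a pole on the left side, so $r$ is a polynomial. Comparing degrees rules this out too. ∎

### A.2 Symmetries That a Gate Cannot Detect

Let $\mathfrak N$ be the Lie algebra of derivations $\delta$ of $\mathbb F$ that kill $\mathbb F_0$ and satisfy $[\delta,\mathcal T]\subseteq\mathcal T$. It contains $\mathcal T$ as an ideal. It also contains every derivation that kills $\mathbb F_0$ and commutes with the $D_i$ of some coordinate system.

A *symmetry* is an element of $\mathfrak N$ that kills $x_1,\dots,x_d$. A symmetry $\delta$ commutes with each $\partial_i$, because $[\delta,\partial_i]$ lies in $\mathcal T$ and kills $x$. The symmetries form a Lie algebra $\mathfrak S$.

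For a tuple $v=(v_1,\dots,v_r)$ in $\mathbb F$, define
$$\mathcal T_v=\{\theta\in\mathcal T:\theta v=0\},\qquad \mathbb F_v=\{y\in\mathbb F:\theta y=0\ \ \forall\theta\in\mathcal T_v\}.$$
The field $\mathbb F_v$ consists of the elements whose gradient lies in the $\mathbb F$-span of the $\nabla v_l$. Put
$$\mathfrak I_v=\{\delta\in\mathfrak S:\ \delta\text{ agrees on }\mathbb F_v\text{ with some element of }\mathcal T\}.$$
Deleting entries of $v$ whose gradients are redundant changes none of these three objects.

**Lemma A.3.** *(a) $\mathfrak I_v$ is an ideal of $\mathfrak S$.*

*(b) Given a formula for $p$ near $x^0$, let $\mathfrak I\subseteq\mathfrak S$ be the intersection of the $\mathfrak I_v$ over the input tuples of its gates. Then $\mathfrak I$ kills $p$. It also kills $\eta_1\cdots\eta_jp$ for all $\eta_1,\dots,\eta_j\in\mathfrak S$.*

*Proof.* (a) We may assume that the $\nabla v_l$ are independent. Let $\delta\in\mathfrak I_v$ and $\eta\in\mathfrak S$. Subtract elements of $\mathcal T$ from them to obtain $\delta',\eta'\in\mathfrak N$ such that $\delta'$ kills $\mathbb F_v$ and $\eta'$ kills $v$.

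For $\theta\in\mathcal T_v$, the commutator $[\theta,\eta']$ lies in $\mathcal T$ and kills $v$, so it lies in $\mathcal T_v$. Hence, for $y\in\mathbb F_v$,
$$\theta\eta'y=\eta'\theta y+[\theta,\eta']y=0.$$
Thus $\eta'$ preserves $\mathbb F_v$, and so $[\delta',\eta']$ kills $\mathbb F_v$. Since $[\delta,\eta]-[\delta',\eta']\in\mathcal T$, we have $[\delta,\eta]\in\mathfrak I_v$.

(b) At a gate $y_i=\psi(v)$, we have $\nabla y_i=\sum_l a_l\nabla v_l$, where $a_l$ is the Taylor series of $(\partial_l\psi)\circ v$. In particular, $y_i\in\mathbb F_v$. If $\delta\in\mathfrak I$ agrees with $\tau\in\mathcal T$ on $\mathbb F_v$, then
$$\delta y_i=\tau y_i=\sum_l a_l\,\tau v_l=\sum_l a_l\,\delta v_l.$$
So $\delta$ obeys the chain rule at every gate. As a derivation, it also obeys the chain rule for polynomials. Since $\delta x=0$, we obtain $(\partial Q/\partial y)\,\delta y=0$. The determinant has a nonzero constant term, so $\delta y=0$.

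Finally, the elements killed by the ideal $\mathfrak I$ are preserved by $\mathfrak S$, because $\delta\eta=\eta\delta+[\delta,\eta]$. ∎

The next lemma is the main step.

**Lemma A.4 (Localization).** *Let $\mathcal L$ be a finite set of real affine functions with unit gradients, and let $\ell\in\mathcal L$. Let $\mathcal V$ be a finite set of tuples $v$ with $\ell\notin\mathbb F_v$. There is a symmetry $\xi$ that lies in $\mathfrak I_v$ for all $v\in\mathcal V$ and satisfies*
$$\xi\Phi(\pm\ell)=\pm1,\qquad \xi\Phi(\ell')=0\quad\text{for }\ell'\in\mathcal L\setminus\{\pm\ell\}.$$

*Proof.* Write $E=\phi(\ell)$. We construct three kinds of symmetries and then combine them.

*Step 1: a symmetry $X$ with $XE=0$ and $X\Phi(\ell)=1$.* Use affine coordinates that include $\ell$. By Lemma A.2(b), $P=\Phi(\ell)$ is transcendental over $\mathbb F_0(x,E)$. The derivation $\partial/\partial P$ of $\mathbb F_0(x,E,P)$ commutes with each $\partial_i$, as one checks on the generators. Extend it by Lemma A.1.

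*Step 2: for each $v\in\mathcal V$, a symmetry $H_v\in\mathfrak I_v$ with $H_vE=E$.* Assume that $\nabla v_1,\dots,\nabla v_r$ are independent. Since $\ell\notin\mathbb F_v$, there is a coordinate system $w$ that begins with $v$ and ends with $w_d=\ell$.

The field $\mathbb F_v$ is the common kernel of $D_{r+1},\dots,D_d$, so it is stable under all the $D_i$. Apply Lemma A.2 with $D=D_d$, $s=\ell$ and $B=\mathbb F_v(w_1,\dots,w_{d-1})$. It shows that $E$ is transcendental over $\mathbb F_v(w)$.

Define a derivation $H'$ of $\mathbb F_v(w,E)$ that kills $\mathbb F_v(w)$ and has $H'E=E$. It commutes with the $D_i$, since $D_iE=-\ell E\,D_i\ell$. By Lemma A.1 it extends to an element of $\mathfrak N$. Put
$$\tau=\sum_i(H'x_i)\,\partial_i,\qquad H_v=H'-\tau.$$
Then $H_v$ is a symmetry, and it agrees with $-\tau$ on $\mathbb F_v$. Because $\ell$ is affine in $x$, we have $\tau\ell=H'\ell=0$. Hence $\tau E=0$ and $H_vE=E$.

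*Step 3: for each $\ell'\in\mathcal L\setminus\{\pm\ell\}$, a symmetry $H_{\ell'}$ with $H_{\ell'}E=E$ and $H_{\ell'}\phi(\ell')=0$.* The functions $\ell$ and $\ell'$ are linearly independent over $\mathbb R$. Choose linear coordinates whose last derivation $D$ has $D\ell\ne0$ and $D\ell'\ne0$. The monomials $E^a\phi(\ell')^b$ have the distinct logarithmic derivatives $-a\ell D\ell-b\ell'D\ell'$. By Lemma A.2(a), $E$ and $\phi(\ell')$ are algebraically independent over $\mathbb F_0(x)$. The derivation $E\,\partial/\partial E$ of $\mathbb F_0(x,E,\phi(\ell'))$ commutes with each $\partial_i$. Extend it by Lemma A.1.

*Step 4: commutators.* For a symmetry $\delta$ and $h\in\mathcal L$, differentiation shows that
$$\alpha_\delta=\delta\phi(h)/\phi(h),\qquad \beta_\delta=\delta\Phi(h)-\alpha_\delta\Phi(h)$$
are constants. Call $(\alpha_\delta,\beta_\delta)$ the pair of $\delta$ at $h$. The pair of $[\delta,\eta]$ is
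$$(0,\ \alpha_\eta\beta_\delta-\alpha_\delta\beta_\eta).\tag{2}$$

Start with $\xi=X$. For each symmetry $H$ from Steps 2 and 3 in turn, replace $\xi$ by $[[\xi,H],H]$.

Every $H$ has $\alpha_H=1$ at $\ell$, so by (2) the pair of $\xi$ at $\ell$ remains $(0,1)$. After $H_{\ell'}$ is used, the pair at $\ell'$ is $(0,0)$, and it remains so. After $H_v$ is used, $\xi$ lies in the ideal $\mathfrak I_v$, and it remains there. The value at $-\ell$ follows from $\Phi(-\ell)=1-\Phi(\ell)$. ∎

### A.3 Proof of the Lower Bound

Let $n$ be the common codimension of the minimal faces of $K$. These faces are affine subspaces. For a face $F$, let $\pi_F$ be the orthogonal projection onto its affine hull, and put
$$p_F(x)=P(\pi_F(x+Z)\in F).$$
Then $p_K=p$, and $p_F=1$ for minimal faces.

For $y$ in a facet $G$ of $F$, we have $\|y-\pi_Fx\|^2=h_{FG}(x)^2+\|y-\pi_Gx\|^2$. Differentiating the Gaussian integral over $F$ and applying the divergence theorem therefore gives
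$$\nabla p_F=\sum_{G\text{ facet of }F}p_G\,\nabla\big(\Phi(h_{FG})\big).\tag{3}$$

**Lemma A.5.** *Let $\xi_1,\dots,\xi_n$ be symmetries for which all the elements $\xi_j\Phi(h_{FG})$ are constants. Then*
$$\xi_1\cdots\xi_n\,p=\sum_{K=F_0\supset\dots\supset F_n}\ \prod_{j=1}^n\xi_j\Phi(h_{F_{j-1}F_j}),$$
*where the sum is over chains of length $n$.*

*Proof.* View (3) as a linear system for a vector $(y_F)$ indexed by faces. Each $\xi_j$ kills the coefficients of this system, so it maps solutions to solutions.

Suppose that a solution $y$ vanishes on all faces of codimension greater than $j$. Then $y_G$ is constant for each $G$ of codimension $j$. For $F$ of codimension $j-1$, the element $y_F-\sum_Gy_G\Phi(h_{FG})$ is also constant. Hence $\xi_jy$ vanishes in codimension greater than $j-1$, and in codimension $j-1$ it is given by
$$\xi_jy_F=\sum_Gy_G\,\xi_j\Phi(h_{FG}).$$
Start with $y=(p_F)$, and apply this for $j=n,n-1,\dots,1$. ∎

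**Proof of Lemma 1.** Suppose that $p$ has an $(m-1)$-ary formula near $x^0$. Extend the oblique chain to a chain of length $n$, with functions $h_1,\dots,h_n$. Let $\mathcal L$ contain all the $h_{FG}$. For each $j\le n$, apply Lemma A.4 to $\ell=h_j$ and to all gate input tuples $v$ with $h_j\notin\mathbb F_v$. Call the result $\xi_j$, and put
$$W=[\cdots[[\xi_1,\xi_2],\xi_3],\dots,\xi_m].$$

The gradients of $h_1,\dots,h_m$ are independent, and each gate has fewer than $m$ inputs. So for each gate, some $h_j$ with $j\le m$ lies outside $\mathbb F_v$. Then $\xi_j\in\mathfrak I_v$, and hence $W\in\mathfrak I_v$. Lemma A.3(b) gives
$$W\xi_{m+1}\cdots\xi_n\,p=0.\tag{4}$$

On the other hand, $W$ expands as $\xi_1\cdots\xi_m$ plus signed reorderings of this product. Each of these reorderings begins with some $\xi_j$, $2\le j\le m$. We evaluate the resulting terms of (4) by Lemma A.5.

For the product $\xi_1\cdots\xi_n$, a chain contributes only if its functions are $\pm h_1,\dots,\pm h_n$, in that order. By (1), it is the chosen chain, and it contributes $1$.

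For a product that begins with $\xi_j$, $2\le j\le m$, a contributing chain would pass through a facet of $K$ contained in $\{h_j=0\}$. Obliqueness excludes this.

The left side of (4) therefore equals $1$, which is a contradiction. ∎

### A.4 Proofs of the Propositions

**Proof of Proposition 1.** The minimal faces of $K$ are translates of $\ker U$, so $n=\operatorname{rank}U$. The function $p$ is a smooth function of $n$ linear forms, which gives the upper bound.

Take any chain of length $n$. The vector $\nabla h_1$ is a facet normal of $K$, and each $\nabla h_j$ with $j\geq2$ is orthogonal to it. By hypothesis, these $\nabla h_j$ are not parallel to facet normals. The chain is therefore oblique, and Lemma 1 applies. ∎

**Proof of Proposition 2.** Let $m$ be the stated maximum.

For the lower bound, take $m$ connected facets with a common point. Number their normals $u_1,\dots,u_m$ so that each $u_j$ with $j\geq2$ is non-orthogonal to an earlier one. By simplicity, these normals are independent, the successive intersections of the facets form a chain, and $F_m$ lies in no other facet. The vectors $\nabla h_j$ are the Gram–Schmidt vectors of $u_1,\dots,u_m$.

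Suppose that $\{h_j=0\}$ contains a facet for some $2\le j\le m$. That facet is $K\cap\{h_j=0\}$, so it contains $F_m$. Thus $\nabla h_j$ is parallel to some $u_i$ with $i\le m$. The expansion of $\nabla h_j$ in $u_1,\dots,u_m$ has a nonzero coefficient on $u_j$, so $i=j$. Then $u_j$ is orthogonal to all earlier normals, which is a contradiction. The chain is therefore oblique.

For the upper bound, index the facets of $K$ by inequalities $g_i\geq0$. The identity of Naiman and Wynn [1997] for convex polyhedra states that
$$1_K=\sum_S(-1)^{|S|}\prod_{i\in S}1_{\{g_i<0\}},$$
where $S$ ranges over the empty set and the sets of facets with a common point. Take expectations at $x+\sigma Z$. Orthogonal groups of normals give independent Gaussian variables, so each term factors over the connected components of $S$. Each factor is a smooth function of at most $m$ margins.

Finally, write $\Sigma=AA^\top$ with $A$ invertible. Then $\Phi_\Sigma(Ax)=P(x+Z\in K)$ for $K=\{y:Ay\ge0\}$. This cone is simple, all its facets meet, and the Gram matrix of its normals is $\Sigma$. ∎

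**Proof of Proposition 3.** The upper bound is immediate. Replacing $p$ by $1-p$ if necessary, assume that the region $R$ agrees near $a$ with the cone $K$.

Cut space by the facet hyperplanes of all the polyhedra involved, and by those of a small cube centered at $a$. Almost everywhere, $1_R-1_K$ is then a signed sum of indicators of full-dimensional closed convex polyhedra $P$ with $a\notin P$. Thus $p=p_K+\sum\pm p_P$.

Suppose that $p$ has a $(d-1)$-ary formula. As in Proposition 1, $K$ has an oblique chain of length $d$, which ends at $a$. Construct $W$ as in the proof of Lemma 1, with $\mathcal L$ enlarged to contain the functions $h_{FG}$ of every $P$. Then $Wp=0$ and $Wp_K=1$.

We claim that $Wp_P=0$ for every $P$, which gives a contradiction. If $P$ has no vertex, Lemma A.5 shows that fewer than $d$ of the $\xi_j$ already turn $p_P$ into a constant. If $P$ has vertices, a contributing chain must end at the common zero of $h_1,\dots,h_d$. That point is $a$, which is not in $P$. ∎

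**Proof of Proposition 4.** Every open set of pairs $(z,\Sigma)$ contains a pair in which $\Sigma$ has no zero entry. Freezing $\Sigma$ there and applying Proposition 2 gives the lower bound.

For the upper bound, write $\Sigma=AA^\top$, $x=A^{-1}z$ and $K=\{y:Ay\ge0\}$. The numbers $h_{FG}(x)$ are the standardized residuals
$$\frac{z_i-\Sigma_{iS}\Sigma_{SS}^{-1}z_S}{\sqrt{1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}}},\qquad i\notin S.$$
They are algebraic in $(z,\Sigma)$, and almost everywhere they are all nonzero. Near such a point, $c_F=\lim_{s\to-\infty}p_F(sx)$ is a fixed element of $\{0,1\}$. Integrating (3) repeatedly along $sx$, for $s\le1$, gives
$$\Phi_\Sigma(z)=\sum_{r=0}^n\ \sum_{K=F_0\supset\dots\supset F_r}c_{F_r}\,J_r\big(h_{F_0F_1}(x),\dots,h_{F_{r-1}F_r}(x)\big),$$
where $J_0=1$ and
$$J_r(a_1,\dots,a_r)=\int_{s_r<\dots<s_1<1}\prod_{j=1}^r a_j\phi(a_js_j)\,ds.$$
Each $J_r$ is smooth where all its arguments are nonzero, and $r\le n$. ∎

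**Proof of Proposition 5.** We first show that $K$ is generated by its seven normals. Their pairwise inner products are nonnegative, so they lie in $K$. Conversely, let $y\in K$. If $y_4\ge0$, then
$$y=y_4\mathbf 1+\sum_{j\le3}(y_j-y_4)e_j.$$
If $y_4<0$, choose $0\le c_j\le y_j$ with $c_1+c_2+c_3=-y_4$. Then
$$y=\sum_{j\le3}c_j(e_j-e_4)+\sum_{j\le3}(y_j-c_j)e_j.$$
All coefficients are nonnegative. Thus $K$ is self-dual, and its polar cone is $-K$.

Each normal is orthogonal to three independent others, so it spans an extreme ray. By self-duality, it defines a facet. The facets are connected through the paths $\mathbf 1,\ e_j,\ e_j-e_4$.

Write $p\equiv q$ if $p-q$ has a $3$-ary formula on all of $\mathbb R^4$. Partition $\mathbb R^4$ according to the face of $K$ whose relative interior contains the nearest point. Up to null sets, the pieces are the orthogonal sums $F+N_F$, where $N_F$ is the outer normal cone. For $1\le\dim F\le3$, the probability of such a piece is a product of two smooth functions of at most three linear forms each. The remaining pieces are $K$ and $-K$. Hence
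$$p_K+p_{-K}\equiv0.$$

Next, triangulate $K$ into simplicial cones. Each has an indicator $\chi_1\chi_2\chi_3\chi_4$, where the $\chi_i$ are indicators of halfspaces. Almost everywhere, its negative has indicator $\prod_i(1-\chi_i)$. The terms of degree four agree, and every other term involves at most three halfspaces. Hence
$$p_K-p_{-K}\equiv0.$$
Adding the two relations shows that the arity is at most three.

Finally, the ray through $\mathbf 1$ lies only in the three facets with normals $e_j-e_4$. These normals are independent and pairwise non-orthogonal, so the successive intersections of these facets form an oblique chain of length three. By Lemma 1, the arity is exactly three. ∎
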